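# Tight Bounds for the Subadditive Secretary Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A buyer in an online market must often assemble a bundle one irrevocable choice at a time, while being able to evaluate only a limited number of combinations. The *subadditive secretary problem* of Bateni, Hajiaghayi and Zadimoghaddam models this situation. Here $n$ secretaries arrive in random order, at most $k$ may be hired, and a nonnegative subadditive objective can be queried on sets of secretaries who have arrived. They gave an $O(\sqrt n)$-competitive algorithm for monotone objectives, and we determine how far it can be improved. In the worst case over $k$, the optimal ratio for randomized polynomial-time algorithms is $\Theta(\sqrt{n/\log n})$ for monotone objectives and $\Theta(n/\log n)$ for general ones. More generally, for every $k$ and every budget of $2^t$ queries between a fixed polynomial and $2^n$, we determine the optimal ratio up to a constant factor and an additive $O(\log^2 n)$. For $t\le n/\log^4 n$, the two worst-case ratios are $\Theta(\sqrt{n/t})$ and $\Theta(n/t)$. The lower bounds hold even offline. The matching algorithm finds a good team among rejected secretaries and replaces its members, one by one, with new arrivals.

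## 1 Introduction

Many markets present their offers one after another, and each offer expires before the next is seen. The *secretary problem* is the basic model of such a market. An employer meets $n$ applicants in random order and must answer each on the spot. A classic rule hires the best one with probability at least $1/e$ [7].

Bateni, Hajiaghayi and Zadimoghaddam [4] studied an employer who wants a team. A set $U$ of $n\ge 2$ secretaries arrives in uniformly random order. The employer knows $n$ and $k$, hires at most $k$ secretaries, and earns $f(T)$ for the hired set $T$, where $f:2^U\to\mathbb R_{\ge0}$ and $f(\emptyset)=0$. A *value oracle* returns $f(S)$ for any set $S$ of secretaries who have arrived, whether or not they were hired. Let $\mathrm{OPT}=\max_{|S|\le k}f(S)$. A randomized algorithm is *$\alpha$-competitive* if $\mathbf E[f(T)]\ge \mathrm{OPT}/\alpha$ on every instance. The function $f$ is *subadditive* if $f(A\cup B)\le f(A)+f(B)$ for all $A,B$, and *monotone* if $f(A)\le f(B)$ whenever $A\subseteq B$. We speak of the *general* case when monotonicity is not assumed. Logarithms are binary.

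For submodular objectives, Bateni et al. obtained a constant ratio. The optimal ratio $e$ is now known for monotone submodular objectives, even under a matroid constraint [1]. For monotone subadditive objectives, they obtained $O(\sqrt n)$ by hiring either the best individual or a random group of $k$. They also proved a lower bound of $\tilde\Omega(\sqrt{n/t})$ for $2^t$ queries, under a limit on the size of a query in the monotone case.

The closest later work is by Rubinstein and Singla [13]. Building on [12], they give an $O(\log n\log^2 r)$-competitive algorithm for monotone subadditive objectives under any downward-closed constraint of rank $r$, with no limit on computation. Thus the $\sqrt n$ barrier comes from the number of queries. To our knowledge, $O(\sqrt n)$ has remained the best ratio with polynomially many value queries, and no tight bound was known for intermediate budgets or for general objectives.

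**Background on subadditive maximization** Offline lower bounds of $n^{1/2-\varepsilon}$ for value queries are known for welfare maximization [11] and budgeted maximization [14]. Like the bound in [4], they hide a valuable random set from the oracle. Demand queries are much stronger, and give a constant factor for monotone objectives under a cardinality constraint [3]. Kawase, Kobayashi and Yamaguchi [9] prove a tight randomized offline bound of $\Theta(n/\log n)$ for the unconstrained maximization of a maximum of additive functions with arbitrary signs.

**Our results and techniques** Define

$$
R(n,k,t)=\begin{cases}\dfrac kt\,\log\Big(1+\dfrac{nt}{k^2}\Big)&\text{in the monotone case,}\\[2ex] \dfrac kt\,\log\Big(1+\dfrac nk\Big)&\text{in the general case.}\end{cases}
$$

Our main theorem shows that this quantity governs the problem. Below, $c$ is a sufficiently large absolute constant.

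**Theorem 1.** *Let $1\le k\le n$ and $c\log n\le t\le n$. The following hold in both the monotone and the general case.*

*(a) Every algorithm with at most $2^t$ value queries has ratio $\Omega(R(n,k,t))$, even if it works offline and may query sets of any size.*

*(b) There is an online algorithm with at most $2^t$ value queries and competitive ratio $O(R(n,k,t)+\log n\log 2k)$.*

In the monotone case, writing $k=x\sqrt{nt}$ gives $R=\sqrt{n/t}\cdot x\log(1+x^{-2})$, so the maximum of $R$ over $k$ is $\Theta(\sqrt{n/t})$. In the general case the maximum is $\Theta(n/t)$. These are therefore the optimal worst-case ratios when $t\le n/\log^4 n$. Whenever $R\ge\log n\log 2k$, deciding online costs only a constant factor.

We prove part (a) in Section 3. The hard instances are of the familiar hidden-set kind, tuned so that no logarithm is lost. Most of our work goes into part (b), in Section 2, which shows that the adversary can do essentially no better.

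Offline, one can try $2^t$ random teams and keep the best. Online, its members have left by the time it is identified. We therefore look in the first half of the stream for a *robust* team, one that stays valuable after any few deletions. We then replace its members one at a time with new arrivals, using a random rule that favors robustness. The main difficulty is that the team was chosen as the best of many, and may owe its value to luck. We handle this by reversing time. A run from a robust team to a poor one is exponentially less likely than the reverse run, and this factor pays for a union bound over all the teams we tried.

The replacement rule is one sweep of a Gibbs sampler [8]. Its weights are exponential in the distance to a bad set, a device familiar from differential privacy [6, 10].

Theorem 1(b) bounds only the number of queries. The next two theorems also bound the running time, with oracle calls, real arithmetic and random draws at unit cost.

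**Theorem 2.** *For every $k$, the optimal competitive ratio of a polynomial-time algorithm is $\Theta(R(n,k,\log n))$. In the worst case over $k$, it is $\Theta(\sqrt{n/\log n})$ for monotone objectives and $\Theta(n/\log n)$ for general ones. The constant in the lower bound depends on the polynomial.*

For example, the monotone ratio at $k=\sqrt n$ is $\Theta(\sqrt n\log\log n/\log n)$. Theorem 4 of [4] states its $O(\sqrt n)$ bound without mentioning monotonicity, although its proof assumes it. Theorem 2 shows that the assumption is necessary for efficient algorithms.

**Theorem 3.** *Fix $\varepsilon>0$ and let $c\log n\le t\le n^{1-\varepsilon}$. In the worst case over $k$, the optimal competitive ratio in time $2^t$ is $\Theta(\sqrt{n/t})$ for monotone objectives and $\Theta(n/t)$ for general ones.*

We prove Theorems 2 and 3 in Section 2.2.3. Section 4 discusses other constraints and a weaker oracle. Routine proofs are deferred to the appendix, and we make no attempt to optimize constants.

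## 2 The subadditive secretary problem with limited queries

### 2.1 Algorithms

In this section $t$ is an integer with $\log n\le t\le n$, and we allow $2^{71t}$ queries. This suffices, because dividing $t$ by a constant increases $R$ by at most that constant factor.

By subadditivity, the classic rule applied to the values $f(\{a\})$, with ties broken at random, is $ek$-competitive. We may therefore assume that $n$ is large. We also assume $\mathrm{OPT}>0$. Put

$$N=nt/k\ \text{ in the monotone case},\qquad N=n\ \text{ in the general case},$$

so that $R=(k/t)\log(1+N/k)$ in both cases.

If $k>N$, then we are in the monotone case, and $R\ge n/k$ because $\log(1+x)\ge x$ on $[0,1]$. Following [4], we cut the stream into $\lceil n/k\rceil$ segments of size at most $k$ and hire a random segment. This is $\lceil n/k\rceil$-competitive and needs no queries. From now on, $k\le N$.

**Blanks.** Independently with probability $1/2$, we reject each arrival and record a *blank* $\bot$ in its place. Let $x=(x_1,\dots,x_n)$ be the resulting sequence of *entries*. Its distribution is invariant under every fixed permutation of the positions. The first $\lfloor n/2\rfloor$ positions form the *sample*, and the rest are *live*. When a set function is applied to a tuple of entries, the tuple stands for its set of non-blank entries. We write $S+a$ for $S\cup\{a\}$, with $S+\bot=S$.

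**Plans.** A *plan* consists of a set function $h$ with $h(\emptyset)=0$, a team size $s$, a depth limit $D$, a base $B$, and a number of trials $M$. The *robust value* of a set $S$ under the plan is

$$\min\{h(S\setminus A): A\subseteq S,\ |A|<D\}.$$

Given a target $V>0$, the *depth* and *weight* of $S$ are

$$d(S)=\min\big\{D,\ \min\{|A|:A\subseteq S,\ h(S\setminus A)<V\}\big\},\qquad w(S)=B^{d(S)}.$$

Thus $d(S)=0$ exactly when $h(S)<V$, and $d(S)=D$ exactly when the robust value of $S$ is at least $V$. A new member can always be deleted, so $d(S+a)\le d(S)+1$. Our plans have $B\ge1$, and hence the acceptance probabilities below lie in $(0,1]$.

---

**Algorithm 1** Team Replacement

**Input:** A plan, a target $V>0$, and distinct sample positions $p_1,\dots,p_s$.

1. Let $T_0\leftarrow(x_{p_1},\dots,x_{p_s})$.
2. **For** $j\leftarrow1$ **to** $s$, perform phase $j$:
   - Let $S_j$ be the set of non-blank entries of $T_{j-1}$ outside slot $j$.
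   - Read further live entries until one is accepted. Entry $a$ is accepted with probability $\alpha_j(a)=\dfrac{w(S_j+a)}{B\,w(S_j)}$.
   - Obtain $T_j$ from $T_{j-1}$ by putting the accepted entry, possibly a blank, in slot $j$.

---

The run *finishes* if it completes all $s$ phases before running out of entries. In that case $T_s$ consists entirely of accepted live entries.

We use at most one plan for each $m\in\{1,\dots,k\}$, where $m$ is a guess for the size of a valuable set. Define

$$c_m=\frac{\log(2N/m)}{t}+\frac{5000\log n}{m},\qquad v_m=\lfloor 1/c_m\rfloor,\qquad \Psi=\sum_{m=1}^k c_m .$$

The numbers $c_m$ are non-increasing. Since $k!\ge(k/e)^k$ and $k\le N$,

$$\Psi\le \frac kt\log\frac{2eN}{k}+5000(1+\ln k)\log n=O(R+\log n\log 2k).\tag{1}$$

There is no plan for $m$ if $v_m=0$. Otherwise $v=v_m$ satisfies

$$v\log(2N/m)\le t,\qquad v\le t,\qquad m\ge5000\,v\log n,\tag{2}$$

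and the plan is of one of two kinds.

- If $v\log(n/t)\ge56t$, the plan is *direct*. It has $h=f$, with $s=k$ in the monotone case and $s=2v$ in the general case, and
$$B=(n/t)^{1/4},\qquad D=\Big\lceil\frac{56t}{\log(n/t)}\Big\rceil,\qquad M=2^{11t}.$$
- Otherwise the plan is *capped*. Here $h(S)$ is the minimum of $f$ over the $v$-element subsets of $S$, with $h(S)=0$ if $|S|<v$, and
$$s=\lceil4v\log n\rceil,\qquad B=\frac n{40s},\qquad D=s-v+1,\qquad M=\big\lceil3(11n/m)^s\big\rceil.$$

---

**Algorithm 2** Subadditive Secretary Algorithm

**Input:** The numbers $n,k,t$, the case (monotone or general), and the stream.

1. With probability $1/2$, run the classic rule on the individual values and stop.
2. Reject the sample. For each plan, draw $M$ independent uniformly random $s$-tuples of distinct sample positions. Call them *candidates*.
3. Choose a candidate whose entries have the largest robust value, each candidate being evaluated under its own plan. Stop if none has positive robust value.
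4. Round this value down to a power of two, $V\in\{2^i:i\in\mathbb Z\}$. Run Algorithm 1 with this candidate, its plan, and $V$.
5. During the run, hire every accepted secretary if the plan is direct, and only the first $v$ accepted secretaries if it is capped.

---

The algorithm stores the oracle's answers and never repeats a query. The following lemma is verified in the appendix. It shows in particular that at most $k$ secretaries are hired.

**Lemma 4.** *Every plan satisfies $s\le k$, $1\le B\le n/(40s)$ and $MB^{-D}\le n^{-3}$. Algorithm 2 makes at most $2^{71t}$ queries, and its work on direct plans takes time $2^{O(t)}$.*

### 2.2 Analysis

We first show that a robust team can be replaced, and then that the sample contains one.

#### 2.2.1 Replacing a team

**Lemma 5.** *Conditioned on the sample entries and the candidates, the run of Algorithm 1 fails to finish with probability at most $1/10$.*

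*Proof.* Whatever has happened so far, the next live entry is blank with probability $1/2$, and a blank is accepted with probability $1/B$. There are at most $s$ acceptances, so the expected number of entries read is at most $2Bs\le n/20$. An unfinished run reads at least $n/2$ entries. The claim follows from Markov's inequality. ∎

The next lemma is the heart of the analysis. It uses neither monotonicity nor subadditivity.

**Lemma 6.** *Fix a plan, a target $V>0$ and positions $p_1,\dots,p_s$, independently of $x$. Then*

$$\Pr\big[\,d(T_0)=D,\ \text{the run finishes, and } h(T_s)<V\,\big]\le B^{-D}.$$

*Proof.* Fix positive integers $\ell=(\ell_1,\dots,\ell_s)$ whose sum is at most the number of live positions. Write the beginning of the live stream as

$$Z_1\,y_1\ Z_2\,y_2\ \cdots\ Z_s\,y_s,$$

where $Z_j$ is a string of $\ell_j-1$ entries and $y_j$ is a single entry. Let $z_j=x_{p_j}$. If the phases have lengths $\ell$, then

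$$T_j=(y_1,\dots,y_j,z_{j+1},\dots,z_s),\qquad S_j=\{y_1,\dots,y_{j-1},z_{j+1},\dots,z_s\}\setminus\{\bot\}.$$

For fixed $\ell$, use these formulas to define $T_j$, $S_j$ and $\alpha_j$ as functions of $x$. Given $x$, the probability that the run finishes with phase lengths $\ell$ is

$$P_\ell(x)=\prod_{j=1}^s\Big(\alpha_j(y_j)\prod_{a\text{ in }Z_j}(1-\alpha_j(a))\Big).$$

As sets, $T_j=S_j+y_j$ and $T_{j-1}=S_j+z_j$. Hence $\alpha_j(y_j)/\alpha_j(z_j)=w(T_j)/w(T_{j-1})$. These ratios telescope, giving

$$w(T_0)\,P_\ell(x)=w(T_s)\prod_{j=1}^s\Big(\alpha_j(z_j)\prod_{a\text{ in }Z_j}(1-\alpha_j(a))\Big).\tag{3}$$

Form $x'$ from $x$ by putting $y_j$ in position $p_j$ for every $j$, and starting the live stream with

$$Z_s\,z_s\ Z_{s-1}\,z_{s-1}\ \cdots\ Z_1\,z_1.$$

All other positions are unchanged. For fixed $\ell$ this is a fixed permutation of the positions, so $x'$ has the same distribution as $x$.

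Consider the *backward* version of Algorithm 1, which treats the slots in the order $s,s-1,\dots,1$. Let $P'_\ell(\cdot)$ be the probability that, on a given input, it finishes and reads exactly $\ell_j$ entries for slot $j$, for every $j$. On input $x'$ it starts from $T_s(x)$. When it reaches slot $j$ along such a run, the other slots hold exactly $S_j$. It then rejects the entries of $Z_j$ and accepts $z_j$. The product on the right of (3) is therefore $P'_\ell(x')$.

If $h(T_s)<V$, then $w(T_s)=1$. So (3) gives

$$\mathbf E\big[w(T_0)P_\ell(x)\,\mathbf 1\{h(T_s)<V\}\big]\le\mathbf E[P'_\ell(x')]=\mathbf E[P'_\ell(x)].$$

For every $x$ we have $\sum_\ell P'_\ell(x)\le1$. Summing over $\ell$ yields

$$\mathbf E\big[w(T_0)\,\mathbf 1\{\text{the run finishes and }h(T_s)<V\}\big]\le1.$$

Since $w(T_0)=B^D$ when $d(T_0)=D$, the lemma follows. ∎

#### 2.2.2 Finding a robust team

We start with a set all of whose subsets are valuable. The argument is a weighted form of the standard supporting-prices argument (see [5, 13]). A related refinement of the optimum appears in Section 3 of [4].

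**Lemma 7.** *There is a set $S^*$ of some size $m\in\{1,\dots,k\}$ such that $f(S)\ge|S|\,c_m\,\mathrm{OPT}/\Psi$ for every $S\subseteq S^*$.*

*Proof.* Let $\lambda=\mathrm{OPT}/\Psi$, and give each set $A$ of size at most $k$ the score $f(A)-\lambda(c_1+\dots+c_{|A|})$. The empty set scores zero, and an optimal solution scores at least zero. Hence some nonempty set $S^*$ has maximum score. Let $m=|S^*|$. For $S\subseteq S^*$, subadditivity and maximality give

$$f(S)\ge f(S^*)-f(S^*\setminus S)\ge\lambda\sum_{i=m-|S|+1}^{m}c_i\ge\lambda|S|c_m.\qquad∎$$

Fix this $S^*$ and $m$, and let $V^*=\mathrm{OPT}/(2\Psi)$. If $v_m\ge1$, then $v_mc_m\ge1/2$, and so

$$f(S)\ge V^*\quad\text{for all }S\subseteq S^*\text{ with }|S|\ge v_m.\tag{4}$$

The next estimate is proved in the appendix.

**Lemma 8.** *Let $m\ge5000$, let $u$ and $s$ be integers with $1\le u\le s\le n/2$ and $u\le m/10$, and let $M\ge3\big(1+\frac{10nu}{sm}\big)^u$. With probability at least $0.9$, one of $M$ independent candidates of size $s$ has at least $u$ entries in $S^*$.*

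In the rest of the analysis, probabilities are conditioned on Algorithm 2 passing its first step.

**Lemma 9.** *If $v_m\ge1$, then with probability at least $0.9$ some candidate of the plan for $m$ has robust value at least $V^*$.*

*Proof.* Write $v=v_m$. Suppose first that the plan is direct, and let $u=2v$. By (2), $u\le m/10$, and $u\le s$ in both cases. Also $nu/s\le2N$, where the monotone case uses $v\le t$. Therefore

$$\Big(1+\frac{10nu}{sm}\Big)^u\le\Big(\frac{21N}m\Big)^{2v}\le\Big(\frac{2N}m\Big)^{10v}\le2^{10t}\le M/3.$$

By Lemma 8, with probability at least $0.9$ some candidate contains $2v$ members of $S^*$. Since $D\le v$, at least $v$ of them survive any deletion of fewer than $D$ members. In the general case $s=2v$, so the remaining set lies inside $S^*$ and (4) applies. In the monotone case we use (4) and monotonicity.

Suppose now that the plan is capped, and let $u=s$. By (2), $s\le5v\log n\le m/1000$. Since $1+10n/m\le11n/m$, Lemma 8 applies and gives a candidate whose $s$ entries all lie in $S^*$. Deleting fewer than $D=s-v+1$ members leaves at least $v$. By (4), $h$ is at least $V^*$ on what remains. ∎

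*Proof of Theorem 1(b).* If $v_m=0$, then $c_m>1$, and Lemma 7 gives an individual of value at least $\mathrm{OPT}/\Psi$. The first step of Algorithm 2 then earns at least $\mathrm{OPT}/(2e\Psi)$ in expectation.

Now let $v_m\ge1$. Let $\mathcal V$ be the set of powers of two in $(V^*/2,\mathrm{OPT}]$. This set is not random, and $|\mathcal V|\le1+\log(4\Psi)\le n$. No candidate has robust value above $\mathrm{OPT}$, because $s\le k$. By Lemma 9, with probability at least $0.9$ the algorithm chooses a target in $\mathcal V$.

Implement the acceptances using one independent uniform variable for each live position. This defines a run of Algorithm 1 for every pair consisting of a candidate and a target in $\mathcal V$, whether or not the pair is chosen. Call a pair *misleading* if the event in Lemma 6 occurs for its run. The positions of the candidates are independent of $x$. By Lemmas 4 and 6, the probability that some pair is misleading is at most

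$$|\mathcal V|\sum_{\text{plans}}MB^{-D}\le n\cdot n\cdot n^{-3}=1/n.$$

Together with Lemma 5, this shows that with probability at least $0.9-0.1-1/n\ge1/2$, the chosen target lies in $\mathcal V$, the chosen run finishes, and no pair is misleading. The chosen pair has $d(T_0)=D$ by the definition of $V$. On this event, therefore, $h(T_s)\ge V$.

For a direct plan, the hired set is $T_s$ and $h=f$. For a capped plan with parameter $v$, the inequality $h(T_s)\ge V>0$ means that $T_s$ has at least $v$ members and that all its $v$-element subsets have value at least $V$. The hired set is one of these subsets. Either way we earn at least $V>\mathrm{OPT}/(4\Psi)$.

Accounting for the first step, the competitive ratio is at most $16\Psi$. The theorem follows from (1). ∎

#### 2.2.3 Running time

The lower bounds in Theorems 2 and 3 follow from Theorem 1(a), since a bound on time is also a bound on queries. For the upper bounds, only the capped plans need attention.

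*Proof of Theorem 2.* Take $t=\lceil\log n\rceil$. The case $k>N$ was handled in Section 2.1. If $k\le n^{1/4}$, then $N/k\ge\sqrt n$, so $R=\Omega(k)$ and the classic rule suffices.

In the remaining case $R\ge k/t\ge n^{1/4}/t$, so $\Psi=O(R)$. Run Algorithm 2 without its capped plans. This takes polynomial time by Lemma 4. If the size $m$ from Lemma 7 has a direct plan or no plan, the analysis is unchanged. If it had a capped plan, then $v_m<56t/\log(n/t)<100$ for large $n$, so $c_m>1/100$. By Lemma 7 some individual has value at least $\mathrm{OPT}/(100\Psi)$, and the first step gives ratio $O(\Psi)$. ∎

*Proof of Theorem 3.* It suffices to achieve time $2^{O(t)}$, and we may again assume $k\le N$. Put

$$q=n/t\ge n^\varepsilon,\qquad m_1=\max\{2Nq^{-1/200},\ 5000\,t\log n\}.$$

Multiply $c_m$ by $\log^2n$ for all $m\le m_1$, and define $v_m$, $\Psi$ and the plans from the new values. The $c_m$ remain non-increasing, (2) still holds, and $\Psi$ remains polynomial in $n$. The analysis above therefore gives ratio $O(\Psi)$.

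For $m>m_1$ and large $n$,

$$c_m\le\frac{1+(\log q)/200}{t}\le\frac{\log q}{112\,t}\le1.$$

Thus $v_m\ge1/(2c_m)\ge56t/\log q$, and the plan is direct. For $m\le m_1$ we have $v_m\le t/\log^2n$. So every capped plan has $s=O(t/\log n)$ and $M=2^{O(t)}$, and its depths and robust values can be computed by enumeration in time $2^{O(t)}$.

The modification adds $O\big((1+\min\{k,m_1\}/t)\log^4n\big)$ to $\Psi$. In the general case,

$$\min\{k,m_1\}/t\le5000\log n+2q^{1-1/200}.$$

In the monotone case, bound the minimum of $k$ and $2Nq^{-1/200}$ by their geometric mean. Since $kN=nt$, this gives

$$\min\{k,m_1\}/t\le5000\log n+\sqrt2\,q^{1/2-1/400}.$$

As $q\ge n^\varepsilon$, we obtain $\Psi=O(q)$ in the general case and $\Psi=O(\sqrt q)$ in the monotone case. ∎

## 3 Hardness results

In this section we prove Theorem 1(a). We need only $t\ge\log n$. Both constructions use the following observation.

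**Lemma 10.** *Let $f_0$ be an instance with optimum $1$. Let $f$ be a random instance whose optimum always equals the same number $W\le n$. Suppose that $\Pr[f(S)\ne f_0(S)]\le2^{-3t}$ for every fixed $S\subseteq U$. Then every offline algorithm with at most $2^t$ queries has ratio at least $W/2$.*

*Proof.* Fix the coins of the algorithm and run it on $f_0$. Its queries and its output form at most $2^{t+1}$ sets that do not depend on $f$. Except with probability $2^{1-2t}\le1/n$, the two functions agree on all these sets. In that case the run on $f$ is identical and earns at most $1$. The expected value on $f$ is thus at most $1+W/n\le2$. After averaging over the coins, some fixed $f$ gives expected value at most $2$. ∎

### 3.1 Monotone functions

Let $S^*$ be a uniformly random $k$-element subset of $U$. Put $z=1+nt/k^2$ and $r=6t/\log z$, and define

$$f_0(S)=\Big\lceil\frac{|S|}k\Big\rceil,\qquad f(S)=\max\Big\{f_0(S),\ \frac{|S\cap S^*|}r\Big\}.$$

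Both functions are monotone and subadditive, since a maximum preserves these properties. The growth of $f_0$ is what allows queries of any size. The optimum of $f$ is

$$W=\max\{1,k/r\}=\max\{1,R/6\},$$

which is at most $n$ because $R\le(n/k)\log e$.

For every set $A$ we have $\Pr[A\subseteq S^*]\le(k/n)^{|A|}$. Hence, for a fixed set $P$ of size at most $k$,

$$\mathbf E\big[z^{|P\cap S^*|}\big]=\sum_{A\subseteq P}(z-1)^{|A|}\Pr[A\subseteq S^*]\le\Big(1+\frac{(z-1)k}n\Big)^k\le e^t.$$

Markov's inequality gives $\Pr[|P\cap S^*|>r]\le e^t2^{-6t}\le2^{-4t}$.

Split any fixed $S$ into $\lceil|S|/k\rceil\le n$ parts of size at most $k$. If $f(S)\ne f_0(S)$, then some part has more than $r$ members of $S^*$. This has probability at most $n2^{-4t}\le2^{-3t}$. Lemma 10 gives a ratio of at least $R/12$.

### 3.2 General functions

Let $\kappa=\min\{k,\lfloor n/2\rfloor\}$, and let $S^*$ be a uniformly random $\kappa$-element subset of $U$. Put $r=3t/\log(n/\kappa)\ge3$. Let $f_0$ equal $1$ on every nonempty set, and define

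$$f(S)=\begin{cases}|S|/r&\text{if }S\subseteq S^*\text{ and }|S|>r,\\ f_0(S)&\text{otherwise.}\end{cases}$$

To check subadditivity, take nonempty $A$ and $B$. If $A\cup B\not\subseteq S^*$, then $f(A\cup B)=1\le f(A)$. On subsets of $S^*$, the function $f$ is the maximum of the two subadditive functions $f_0(S)$ and $|S|/r$.

For a fixed $S$, the probability that $f(S)\ne f_0(S)$ is at most $(\kappa/n)^r=2^{-3t}$. The optimum is $W=\max\{1,\kappa/r\}\le n$. Lemma 10 gives a ratio of at least

$$\frac{\kappa\log(n/\kappa)}{6t}.$$

If $k\le n/2$, this is at least $R/12$, because $1+n/k\le(n/k)^2$. If $k>n/2$, it is at least $n/(18t)$, while $R\le2n/t$. This completes the proof of Theorem 1(a). ∎

## 4 Conclusions and further results

We have determined the polynomial-time competitive ratio of the subadditive secretary problem up to a constant factor, for every $k$. For larger query budgets, our bounds match whenever $R\ge\log n\log2k$.

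The general case also covers other constraints. Let $\mathcal I$ be any downward-closed family that can be tested on arrived secretaries, such as an intersection of matroids or knapsacks. Setting $f$ to zero outside $\mathcal I$ preserves subadditivity. Run our algorithm on the new function with $k=n$, and stop just before any infeasible hire. Stopping loses nothing, since that run would have ended with value zero. This gives ratio $O(n/t+\log^2n)$ with $2^t$ queries to each oracle.

By the same reduction, lower bounds for downward-closed secretary problems apply to our general case with unlimited queries. These are $\Omega(\log n/\log\log n)$ by Babaioff et al. [2] and $\Omega(\log n)$ by Zhang [15, Theorem 4.1]. So some additive term is necessary in Theorem 1(b). We do not determine its exact order.

Bateni et al. remark that an oracle might refuse queries about rejected secretaries. Our algorithm relies on such queries. Without them, the polynomial-time lower bounds hold for all algorithms.

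**Proposition 11.** *Suppose every query must be contained in the hired set together with the current arrival. Then every online algorithm has ratio $\Omega(R(n,k,\log n))$, however many queries it makes.*

We do not know whether this bound can be attained in the restricted model.

## A Omitted proofs

*Proof of Lemma 4.* Consider a direct plan. By (2), $2v\le m\le k$, so $s\le k$. Since $v\le t$ and $v\log(n/t)\ge56t$, we have $n/t\ge2^{56}$ and $B\ge2^{14}$. Moreover $s\le\sqrt{nt}$: in the monotone case this is the assumption $k\le N$, and in the general case $s\le2t$. Thus

$$\frac n{40s}\ge\frac{B^2}{40}\ge B,\qquad MB^{-D}\le2^{11t}\,2^{-14t}\le n^{-3}.$$

For a capped plan, (2) gives $s\le5v\log n\le m/1000$. Hence $s\le k$ and $B\ge25$. Also

$$MB^{-D}\le4\Big(\frac{440s}m\Big)^sB^{v-1}\le4\cdot2^{-s}n^{v-1}\le4n^{-3v-1}\le n^{-3}.$$

To count queries, note that for every integer $j\ge0$,

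$$\sum_{i\le j}\binom ni\le\Big(\frac nt\Big)^j\Big(1+\frac tn\Big)^n\le\Big(\frac nt\Big)^je^t.$$

Under a direct plan, a depth or a robust value is found by trying all deletions of at most $D-1$ members. Since $(D-1)\log(n/t)\le56t$, this takes at most $2^{58t}$ queries and time $2^{O(t)}$. There are at most $n2^{11t}+2n$ such evaluations.

A capped plan queries only sets of size $v$. Since $v\log(n/t)<56t$, there are at most $2^{58t}$ such sets in $U$. The total number of queries is therefore at most $2^{58t}(n2^{11t}+3n)\le2^{71t}$. ∎

*Proof of Lemma 8.* Mark a sample position if its entry belongs to $S^*$. The number of marked positions is a sum of $m$ indicators with nonpositive pairwise covariances. Its mean is $m\lfloor n/2\rfloor/(2n)\ge0.24m$, and its variance is at most $m/4$. By Chebyshev's inequality, it is below $m/5$ with probability at most $157/m<0.05$.

Condition on a sample with at least $m/5$ marked positions, and draw the positions of a candidate one at a time. While fewer than $u\le m/10$ marked positions have been drawn, the next is marked with probability at least $p=m/(5n)$. The chance of drawing at least $u$ marked positions is therefore at least $\Pr[\mathrm{Bin}(s,p)\ge u]$.

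Form $u$ disjoint groups of $g=\lfloor s/u\rfloor\ge s/(2u)$ trials, and require a success in each. Since $(1-p)^g\le1/(1+pg)$,

$$\Pr[\mathrm{Bin}(s,p)\ge u]\ge\Big(1+\frac1{pg}\Big)^{-u}\ge\Big(1+\frac{10nu}{sm}\Big)^{-u}.$$

Hence all $M$ candidates fail with probability at most $e^{-3}<0.05$. ∎

*Proof of Proposition 11.* Use the instances of Section 3 with $t=\log n$. Fix the arrival order and the coins of the algorithm. We may assume that it stops after $k$ hires.

In the monotone case, run the algorithm on $f_0$. At each step, the hired set together with the current arrival has size at most $k$. Except with probability $n2^{-4t}\le1/n$, each of these at most $n$ sets has at most $r$ members of $S^*$. Then $f=f_0$ on all their subsets, so the run on $f$ is identical and earns at most $1$.

In the general case, every query made before the $\lfloor r\rfloor$-th hire has size at most $r$, so its answer does not depend on $S^*$. To earn more than $1$, the algorithm must make at least $\lfloor r\rfloor$ hires, and the first $\lfloor r\rfloor$ must all lie in $S^*$. This has probability at most $(\kappa/n)^{r-1}\le n2^{-3t}\le1/n$.

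In both cases the expected value is at most $1+W/n\le2$, and the bound follows as in Section 3. ∎
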